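# A Sharp Plant-Independent Convergence Rate for the Stage Values of Wasserstein Minimax Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-penalized minimax linear-quadratic control is solved by a Riccati recursion $P_t$, whose disturbance block $M_t$ determines the value of each stage. Kim and Yang proved convergence to a steady state $P_{ss}$ when the disturbance is matched by the input. We ask how fast $M_t$ can be guaranteed to converge without matching. Consider a stabilizable and observable plant with $n$ states, a terminal weight $Q_f\succeq\varepsilon P_{ss}$, and a penalty $\lambda$ at least $\kappa^{-2}$ times its critical value, where $0<\kappa<1$. We bound the error of $M_t$ by
$$C_\kappa\,\lambda\Big(\frac{n(n+\log(1/\varepsilon))}{t}\Big)^{\sigma},\qquad \sigma=\frac2\pi\arccos\kappa .$$
For $\varepsilon=1$, explicit plants attain this bound up to a factor depending only on $\kappa$, provided that $t\ge C_\kappa n^2$ and $n\ge\log t\,\log\log t$. If matching holds with the same margin, the exponent improves to $1$. At twice the critical penalty, in the same range and with $\varepsilon=1$, the $T$-stage value from rest differs from its steady-state prediction by order $n\sqrt T$ in the worst case.

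## I. Introduction

A controller designed from a few samples of a disturbance must tolerate errors in the empirical distribution. Kim and Yang [1] obtain this tolerance by letting an opponent alter the distribution at a price proportional to the squared Wasserstein distance. They solve the finite-horizon game by a Riccati recursion and use its limit for long horizons. Their convergence theorem gives no rate. It also requires the *matching condition*
$$W:=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top\succeq0,$$
which confines the disturbance to the actuated directions. This work concerns how far the theorem can be improved in both respects.

The journal version [2] identifies the limiting average cost under the same condition. Wu and Ji [3], also under matching, prove exponential convergence and turnpike estimates. The recursion is that of $H_\infty$ control [4], for which feasibility and convergence conditions without matching are known (see [5] for the dual filtering problem). These results concern a fixed plant, and their exponential rates degenerate as closed-loop poles approach the unit circle. Worst cases of finite-horizon LQR are studied by performance estimation in [6]. We know of no rate for the minimax recursion that is uniform over plants.

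In this paper, we find such a rate and show that it is sharp. The full matrix $P_t$ has no uniform rate, because an isolated stable mode can be arbitrarily slow. We therefore study $M_t=\Xi^\top P_t\Xi$, which fixes the stage value and the spread of the worst-case distribution. Our upper bound involves no spectral gap, controllability constant or norm of a system matrix. Its exponent $\sigma<1$ depends only on the ratio of the penalty to its critical value. Our examples show that no bound with a constant polynomial in $n$ can have a larger exponent. Matching with a margin restores the rate $1/t$.

The proofs use several classical ideas.

- Canceling poles by a product of polynomials with one prescribed zero [7] goes back to Halász and Kós; see [8], [9].
- The link between a Hankel norm and the argument of an analytic function, and the symbol $\bar\varphi/\varphi$, come from Helson and Szegő [10]. See [11] for matrix versions.
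- We use Kolmogorov's weak-type argument [12] and Oustaloup's interlacing of poles and zeros [13].
- The value of $\sigma$ was suggested by the spectral theory of the Hilbert matrix [14].

Section II states the problem. Sections III and IV give the upper and lower bounds. Section V applies them to the value of the game.

## II. The Setup

### A. Minimax Control with a Wasserstein Penalty

Consider the system
$$x_{j+1}=Ax_j+Bu_j+\Xi w_j,\qquad x_j\in\mathbb R^n,\ u_j\in\mathbb R^m,\ w_j\in\mathbb R^k .$$
Let $Q,Q_f\succeq0$ and $R\succ0$, and put $y_j:=(Q^{1/2}x_j,R^{1/2}u_j)$. Let $\nu$ be an empirical distribution with mean zero and covariance $\Sigma$. The opponent chooses the law $\mu_j$ of $w_j$ after seeing $(x_j,u_j)$. The controller minimizes, and the opponent maximizes,
$$\mathbb E\Big[\sum_{j=0}^{T-1}\big(|y_j|^2-\lambda W_2(\mu_j,\nu)^2\big)+x_T^\top Q_fx_T\Big].$$

We index the Riccati recursion by the number of remaining stages:
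$$P_0=Q_f,\qquad P_{t+1}=\mathcal R_\lambda(P_t):=Q+A^\top(I+P_tW)^{-1}P_tA,\qquad M_t:=\Xi^\top P_t\Xi .$$
Call $\lambda$ *admissible* if $M_t\prec\lambda I$ for all $t\ge0$, which is Assumption 1 of [1]. The *critical penalty* $\lambda^\star$ is the infimum of the admissible penalties. It depends on $Q_f$.

For admissible $\lambda$, the value of the game is [1, Theorem 1]
$$V_T(x)=x^\top P_Tx+\sum_{t=0}^{T-1}\operatorname{tr}\big[(I-M_t/\lambda)^{-1}M_t\Sigma\big].\tag{1}$$
The worst-case distribution is a translate of the image of $\nu$ under $(I-M_t/\lambda)^{-1}$ [1, Corollary 1].

**Assumption 1.** $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable.

**Assumption 2.** $\lambda^\star\le\kappa^2\lambda$, where $0<\kappa<1$.

We write $\sigma:=\frac2\pi\arccos\kappa$ and $\alpha:=1-\sigma=\frac2\pi\arcsin\kappa$. The positive constants $C_\kappa$ and $c_\kappa$, and those implied by $\lesssim$, depend only on $\kappa$.

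### B. The Mean Game

Let $P\succeq0$ with $M:=\Xi^\top P\Xi\prec\lambda I$. Define
$$D:=(\lambda I-M)^{-1}\Xi^\top P,\quad \tilde P:=P+P\Xi D,\quad H:=R+B^\top\tilde PB,\quad K:=-H^{-1}B^\top\tilde PA .$$
With $x_+=Ax+Bu+\Xi w$, completing squares gives
$$|y|^2-\lambda|w|^2+x_+^\top Px_+=x^\top\mathcal R_\lambda(P)x+|u-Kx|_H^2-|w-D(Ax+Bu)|^2_{\lambda I-M}.\tag{2}$$
A *saddle trajectory* is one on which both squares vanish at every stage. It is the mean trajectory under the optimal policies of [1], and it satisfies
$$u=-R^{-1}B^\top Px_+,\qquad w=\lambda^{-1}\Xi^\top Px_+ .\tag{3}$$

The *cost* of a deterministic trajectory is $\sum|y_j|^2$ plus the terminal term. Its *payoff* is the cost minus $\lambda\sum|w_j|^2$. We use three standard consequences of (2).

**(F1)** Over $t$ stages from a state $x$, the payoff is stationary in $(u,w)$ at the saddle trajectory. The saddle input minimizes the cost against the saddle disturbance, and
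$$x^\top P_tx=\max_w\min_u(\text{payoff}).$$
Indeed, summing (2) gives stationarity, and the cost is convex in $u$. The feedback that cancels the first square keeps the payoff at most $x^\top P_tx$.

**(F2)** $\mathcal R_\lambda(P)$ is nondecreasing in $P$ and nonincreasing in $\lambda$. Hence every $\lambda>\lambda^\star$ is admissible, with $0\preceq M_t\preceq\lambda^\star I$.

**(F3)** From the zero state, $\min_u(\text{cost})\le\lambda^\star\sum|w_j|^2$ for every $w$, by (F1). Conversely, suppose that $u\equiv0$ gives cost at most $\mu\sum|w_j|^2$ from the zero state on every horizon. Then $\lambda^\star\le\mu$. To see this, apply (F1) at the state $\Xi e$, which the disturbance $e$ reaches in one step. Induction on $t$ gives $M_t\preceq\mu I$ for every $\lambda>\mu$.

The next lemma is standard in $H_\infty$ theory [4].

**Lemma 1.** *Suppose that Assumption 1 holds and $\mu>\lambda^\star$. The iterates $\mathcal R_\mu^t(0)$ increase to a fixed point $P^\mu$ with $\Xi^\top P^\mu\Xi\preceq\lambda^\star I$. Its feedback $K$ is stabilizing, and the closed-loop transfer function $G_\mu$ from $w$ to $y$ satisfies $\|G_\mu\|_\infty\le\sqrt\mu$. The saddle dynamics of $P^\mu$ are also stable.*

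*Proof.* See Appendix A. ∎

Put $P_{ss}:=P^\lambda$ and $M_{ss}:=\Xi^\top P_{ss}\Xi$, and let $x_{j+1}=A_cx_j$ be the associated saddle dynamics. Under the hypotheses of [1], this is the steady state considered there.

**Assumption 3.** $Q_f\succeq\varepsilon P_{ss}$, where $0<\varepsilon\le1$.

Every $Q_f\succ0$ satisfies this for some $\varepsilon$. We set $n_\varepsilon:=n(n+\log(1/\varepsilon))$.

## III. Upper Bound

### A. Spectrum of the Worst-Case Disturbance

In this subsection and in the proofs of the theorems we take $\lambda=1$, which amounts to replacing $\Xi$ by $\Xi/\sqrt\lambda$. A sequence $(w_j)$ is identified with $w(\zeta)=\sum_jw_j\zeta^j$. Integrals, measures and the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to normalized arc length on $|\zeta|=1$.

Fix a unit vector $e\in\mathbb R^k$. Let $s=(x^s,u^s,w^s)$ be the trajectory with $x_0=0$, $u_0=0$ and $w_0=e$ that follows the steady-state saddle dynamics from $x_1=\Xi e$. Let $\mathcal V$ be the space of trajectories with $x_0=0$, $u_0=0$ and $w_0=0$. By (F1) with terminal weight $P_{ss}$,
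$$\sum_{j=0}^t\big(y_j^s\cdot y_j^d-w_j^s\cdot w_j^d\big)+(x^s_{t+1})^\top P_{ss}x^d_{t+1}=0\qquad(d\in\mathcal V).\tag{4}$$

The following lemma limits how much of the worst-case disturbance can lie in a small set of frequencies. It is the source of the exponent.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, and let $c_e:=1-e^\top M_{ss}e\in(0,1]$.*

*(a) $|w^s(\zeta)|^2-|y^s(\zeta)|^2=c_e$ on the unit circle.*

*(b) For $\tau>0$, the set $\{|w^s|^2>\tau\}$ has measure at most $2((1-\kappa)\tau)^{-1/\alpha}$.*

*(c) Let $0<\delta\le1$, and let $q$ be analytic on the closed disk with $q(0)=1$ and $\|q\|_\infty\le4^\delta$. Then*
$$\|q-1\|_2^2\le15\delta,\qquad \int|q-1|^2|w^s|^2\le\frac{50\,\delta^\sigma}{\sigma(1-\kappa)}.$$

*Proof.* Letting $t\to\infty$ in (4) gives
$$\int\big((w^s)^*w^d-(y^s)^*y^d\big)=0\tag{5}$$
for every square-summable $d\in\mathcal V$.

(a) Take $d=\zeta^js$ with $j\ge1$. The real function $|w^s|^2-|y^s|^2$ then has no negative Fourier coefficients, so it is constant. Its mean is $c_e$ by (2).

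(b) Fix $\mu\in(\kappa^2,1)$. Let $s'$ be the trajectory that the disturbance $w^s$ produces from the zero state under the feedback of $P^\mu$. On the circle, define
$$F:=|w^s|^2-(y^s)^*G_\mu w^s .$$
Applying (5) to $d=\zeta^js'$, $j\ge1$, shows that the rational function $F$ is analytic on the closed disk. Applying it to $d=s'-s$ gives $F(0)=c_e$. By (a) and Lemma 1,
$$\big|F-|w^s|^2\big|\le\sqrt\mu\,|w^s|^2 .$$
Thus $|F|\ge(1-\sqrt\mu)|w^s|^2>0$ and $|\arg F|\le\arcsin\sqrt\mu$ on the circle. By the Poisson formula, $F$ is nonzero and lies in the same sector throughout the disk.

Consequently $E:=(F/c_e)^{\pi/(2\arcsin\sqrt\mu)}$ has nonnegative real part, and $E(0)=1$. For $r>0$, the harmonic function $\operatorname{Re}\frac{2E}{E+r}$ is nonnegative, is at least $1$ where $|E|\ge r$, and has mean $2/(1+r)$. Hence $\{|E|\ge r\}$ has measure at most $2/r$. Use the lower bound on $|F|$ and $c_e\le1$, and let $\mu\downarrow\kappa^2$.

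(c) We have $\|q-1\|_2^2=\|q\|_2^2-1\le16^\delta-1\le15\delta$ and $|q-1|\le5$. With $\tau=\delta^{-\alpha}/(1-\kappa)$, part (b) yields
$$\int|q-1|^2|w^s|^2\le15\delta\tau+25\int(|w^s|^2-\tau)_+\le\Big(15+\frac{50\alpha}{\sigma}\Big)\frac{\delta^\sigma}{1-\kappa}.$$
Finally, $15\sigma+50\alpha\le50$. ∎

### B. Connecting the Finite and Infinite Horizons

We use a filter that brings $s$ to rest within the horizon. The product construction is the one in [8], [9].

**Lemma 3.** *For $t\ge n$ there is a real polynomial $q$ with $q(0)=1$ and $\|q\|_\infty\le4^{n^2/t}$ such that the trajectory $qs$ vanishes at all stages $j>t$.*

*Proof.* By [7], for each $d\ge1$ there is a polynomial $h$ of degree at most $d$ with $h(0)=1$, $h(1)=0$ and
$$\|h\|_\infty\le\sec^{d+1}\frac{\pi}{2(d+1)}.$$
This is at most $4^{1/(d+1)}$, because $x^{-2}\log\sec x$ increases on $(0,\pi/4]$. Taking real parts of the coefficients, we may assume that $h$ is real.

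Let $d=\lfloor t/n\rfloor$ and $q(\zeta)=\prod_ah(a\zeta)$, where $a$ runs over the $n$ eigenvalues of $A_c$. The norm bound follows from $d+1>t/n$. Moreover, $q$ equals $\det(I-\zeta A_c)$ times a polynomial of degree at most $t-n$. Since $x^s(\zeta)=\zeta(I-\zeta A_c)^{-1}\Xi e$, the product $qx^s$ is a polynomial of degree at most $t$. So are $qu^s$ and $qw^s$, because $u^s$ and $w^s-e$ are constant matrices times $x^s$. ∎

**Theorem 1 (Uniform rate).** *Suppose that Assumptions 1–3 hold. Then, for all $t\ge1$,*
$$\|M_t-M_{ss}\|\le C_\kappa\,\lambda\,(n_\varepsilon/t)^\sigma .$$
*If $t\ge12n_\varepsilon$ and $|e|=1$, the $t$-stage and steady-state saddle trajectories from $\Xi e$ also satisfy*
$$\sum_j\big(|\Delta y_j|^2+\lambda|\Delta w_j|^2\big)\le C_\kappa\,\lambda\,(n_\varepsilon/t)^\sigma,$$
*where $\Delta$ denotes their difference and the sum is over the $t$ stages.*

*Proof.* See Appendix B. ∎

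**Corollary 1 (Matched disturbances).** *If, in addition, $BR^{-1}B^\top\succeq(\kappa^2\lambda)^{-1}\Xi\Xi^\top$, then Theorem 1 holds with exponent $1$ in place of $\sigma$.*

*Proof.* With $\lambda=1$, write $\Xi=BR^{-1/2}Z$, where $\|Z\|\le\kappa$. By (3), $w^s(\zeta)=e-Z^\top R^{1/2}u^s(\zeta)$. Lemma 2(a) gives $|w^s|\le1+\kappa|y^s|\le1+\kappa|w^s|$. The integral in Lemma 2(c) is therefore at most $15\delta/(1-\kappa)^2$. The exponent enters Appendix B only through that integral. ∎

A logarithmic dependence on $\varepsilon$ cannot be avoided, even with matching. Take $A=2$, $B=\Xi=R=1$, $Q=\varepsilon<1$, $Q_f=5\varepsilon$ and $\lambda=5/\kappa^2$. The map $\mathcal R_5$ preserves $[0,5)$, so $\lambda^\star\le5$, and $3\le P_{ss}\le5$. Since $P_t\le6\cdot4^t\varepsilon$, the error is at least $2$ whenever $t\le\log_4(1/(6\varepsilon))$.

## IV. Lower Bound

The slow plants consist of two all-pass cascades with interlaced poles and a chain of leaky integrators. Let the integers $n$ and $T$ satisfy
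$$T\ge C_\kappa n^2,\qquad n\ge\log T\,\log\log T,\tag{6}$$
with $C_\kappa$ sufficiently large. Put $\kappa':=\sqrt{1-\kappa^2}$ and
$$L:=\Big\lfloor\frac{n-2}3\Big\rfloor,\qquad J:=\frac{T}{2L^2},\qquad h:=\frac{\log J}{L},\qquad \gamma:=\frac{\alpha/2}{1+2/\log T}.$$
For $0\le i<L$, let $b_i:=\tanh(ih/2)$ and $a_i:=\tanh((i+\gamma)h/2)$. Then
$$0=b_0<a_0<b_1<\dots<a_{L-1}<1 .$$
Define
$$\Theta_a:=\zeta\prod_i\frac{\zeta-a_i}{1-a_i\zeta},\qquad \Theta_b:=\zeta\prod_i\frac{\zeta-b_i}{1-b_i\zeta},\qquad \varphi:=\prod_i\frac{1-b_i\zeta}{1-a_i\zeta}.$$

The input and the disturbance are scalar. The first $2L+2$ states are a stable realization of the output
$$Cx=\Theta_bw+\Theta_a(u-\kappa'w).$$
On the circle, $\Theta_b/\Theta_a=\bar\varphi/\varphi$. Hence, from the zero state,
$$\|Cx\|_2=\|\psi w+u\|_2,\qquad \psi:=\bar\varphi/\varphi-\kappa'.\tag{7}$$
The next $L$ states form the chain
$$\chi_{j+1}=\rho(I+S)\chi_j+(1,0,\dots,0)^\top u_j,$$
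where $S$ is the lower shift matrix and $\rho:=2^{-1/T}$. Any remaining states are reset to zero at each step. We take $\lambda=1$, $Q=C^\top C+\tau I$ and $R=\tau$, with $\tau>0$ small. Assumption 1 holds because $A$ is stable and $Q\succ0$.

The interlacing lets $\varphi$ grow at the critical rate while its phase stays within the allowed sector.

**Lemma 4.** *Suppose that (6) holds.*

*(a) On the circle, $|\arg\varphi^2|<\arcsin\kappa$. Consequently $\|\psi\|_\infty<\kappa$.*

*(b) The coefficients $\varphi_j$ are nonnegative, and $\sum_{j\le J}\varphi_j\ge J^{\alpha/2}/9$.*

*(c) We have $1/\varphi=1-\sum_{j\ge1}\beta_j\zeta^j$ and $|\varphi|^{-2}=p_0-p-\bar p$, where $p=\sum_{j\ge1}p_j\zeta^j$. Here $\beta_j\ge0$, $p_j\ge0$ and $2p(1)\le p_0\le1/\kappa'$.*

*Proof.* See Appendix C. ∎

For $\tau=0$ the steady-state game has an explicit solution. Let $[\,\cdot\,]_{\le0}$ retain the Fourier coefficients of index at most zero, and set
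$$w^\circ:=\varphi(1-\kappa'p),\qquad u^\circ:=\kappa'(w^\circ-1/\varphi),\qquad v:=\psi w^\circ+u^\circ .$$

**Lemma 5.** *We have $v=[\psi w^\circ]_{\le0}$. Among square-summable sequences with $w_0=1$, the sequence $w^\circ$ maximizes*
$$\Phi(w):=\|[\psi w]_{\le0}\|_2^2-\|w\|_2^2+1 .$$
*Moreover, $u^\circ_0=0$, all $u_j^\circ$ are nonnegative, and $\sum_{j\le J}u^\circ_j\ge c_\kappa J^{\alpha/2}$.*

*Proof.* Clearly $w^\circ_0=1$ and $u^\circ_0=0$. Substituting $|\varphi|^{-2}=p_0-p-\bar p$ gives
$$v=\bar\varphi\,(1-\kappa'p_0+\kappa'\bar p),\qquad w^\circ=\varphi\,(1-\kappa'p_0+\kappa'\bar p)+\kappa'/\bar\varphi .\tag{8}$$
Thus $v$ has no coefficients of positive index, which proves the first claim. The same is true of $w^\circ-\bar\psi v=\kappa'(1/\bar\varphi+v)$. This is the first-order condition for $\Phi$, which is concave by Lemma 4(a).

By (8) and Lemma 4, $w_j^\circ\ge0$ for $j\ge1$, so $u_j^\circ=\kappa'(w_j^\circ+\beta_j)\ge0$. Finally,
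$$\sum_{j\le J}w^\circ_j\ge(1-\kappa'p(1))\sum_{j\le J}\varphi_j\ge J^{\alpha/2}/18 .$$
Hence $\sum_{j\le J}u_j^\circ\ge\kappa'(J^{\alpha/2}/18-1)$, and $J$ is large by (6). ∎

The input $u^\circ$ therefore excites the chain. A large terminal weight on the chain forces the controller away from $u^\circ$. It does not violate Assumption 2, because $u\equiv0$ leaves the chain at rest and already has gain below $\kappa$.

**Theorem 2 (Sharpness).** *For every $\kappa\in(0,1)$ and all $n,T$ satisfying (6), there are $\tau>0$ and $Q_f$ such that the plant above satisfies Assumptions 1–3 with $\lambda=\varepsilon=1$. It has $M_t\ge M_{ss}$ for all $t$, and*
$$M_t-M_{ss}\ge c_\kappa\,(n^2/T)^\sigma\qquad\text{for }T/2\le t\le T .$$

*Proof.* See Appendix D. ∎

Taking $n=\lceil\log T\log\log T\rceil$ rules out every uniform bound of the form $\lambda\,\mathrm{poly}(n)\,t^{-\sigma'}$ with $\sigma'>\sigma$.

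## V. Relations to the Steady-State Average Cost

Let $\bar V:=\operatorname{tr}[(I-M_{ss}/\lambda)^{-1}M_{ss}\Sigma]$, the average cost obtained in [2] under matching. The two theorems determine how well it predicts the finite-horizon value.

**Corollary 2 (Value of the game).** *Under Assumptions 1–3,*
$$|V_T(0)-T\bar V|\le C_\kappa\,\lambda\,\operatorname{tr}(\Sigma)\,n_\varepsilon^{\sigma}\,T^{1-\sigma}.$$
*For $\varepsilon=1$ and $n,T$ satisfying (6), the plants of Theorem 2 attain this bound up to a factor depending only on $\kappa$. Under the hypothesis of Corollary 1, the bound improves to $C_\kappa\lambda\operatorname{tr}(\Sigma)\,n_\varepsilon(1+\log T)$.*

*Proof.* We have $(I-M/\lambda)^{-1}M=\lambda(I-M/\lambda)^{-1}-\lambda I$. On the set $0\preceq M\preceq\kappa^2\lambda I$, this map is Lipschitz with constant $(1-\kappa^2)^{-2}$. Summing Theorem 1 or Corollary 1 in (1) gives the upper bounds, with $\|M_0-M_{ss}\|\le\lambda$ for the first term. For scalar $M$ the map has derivative at least $1$, so Theorem 2 gives the lower bound. ∎

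For $\varepsilon=1$ in the range (6), the worst cases have the following orders.

| Guaranteed ratio $\lambda/\lambda^\star$ | Error of $M_T$, over $\lambda$ | Error of $V_T(0)$, over $\lambda\operatorname{tr}\Sigma$ |
|---|---|---|
| $4/3$ | $(n^2/T)^{1/3}$ | $n^{2/3}T^{2/3}$ |
| $2$ | $n/\sqrt T$ | $n\sqrt T$ |
| $4$ | $(n^2/T)^{2/3}$ | $n^{4/3}T^{1/3}$ |

## VI. Conclusions and Future Work

Under a penalty margin and a lower bound on the terminal weight, the stage values of Wasserstein minimax control converge at a plant-independent rate without matching. Among bounds polynomial in the state dimension, the best exponent is exactly $\frac2\pi\arccos\kappa$. This is a worst-case statement: the slow plant depends on the horizon.

We have not determined the exact order outside the range (6), or whether the factor $n$ multiplying $\log(1/\varepsilon)$ is necessary. The partially observed problem also remains open.

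## Appendix A. Proof of Lemma 1

Let $S_t^\mu:=\mathcal R_\mu^t(0)$. By (F2), these iterates are well defined and nondecreasing, and $\Xi^\top S_t^\mu\Xi\preceq\lambda^\star I$.

By stabilizability, from any state $x$ some input gives $\|y\|_2\le c|x|$ when $w=0$. Superposing the input from (F3) gives
$$x^\top S_t^\mu x\le\sup_{r\ge0}\big[(c|x|+\sqrt{\lambda^\star}\,r)^2-\mu r^2\big]<\infty .$$
The iterates therefore converge to a fixed point $P^\mu$.

Under its feedback, (2) gives $\|y\|_2^2\le x^\top P^\mu x+\mu\|w\|_2^2$. By observability and $R\succ0$, the state is square-summable whenever $y$ and $w$ are. This proves stability and the bound on $G_\mu$.

Now fix $\mu'\in(\lambda^\star,\mu)$. Consider the $t$-stage saddle trajectory from $x$ with penalty $\mu$ and zero terminal weight. By (F1),
$$\|y\|_2^2-\mu\|w\|_2^2\ge0,\qquad \|y\|_2^2-\mu'\|w\|_2^2\le x^\top P^{\mu'}x .$$
Hence $\|w\|_2$ and $\|y\|_2$ are bounded uniformly in $t$. These trajectories converge stagewise to the saddle trajectory of $P^\mu$. By Fatou's lemma and observability, that trajectory is square-summable. ∎

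## Appendix B. Proof of Theorem 1

Let $\lambda=1$ and $\delta:=n_\varepsilon/t$. If $\delta>1/12$, the first claim follows from $0\preceq M_t,M_{ss}\preceq I$. Assume that $\delta\le1/12$.

*Step 1: An indefinite form.* For trajectories on the stages $0,\dots,t$, define
$$[d,d']:=\sum_{j=0}^t(y_j\cdot y_j'-w_j\cdot w_j')+x_{t+1}^\top Q_fx'_{t+1}.$$
Let $\|d\|$ be the Hilbert norm obtained by changing the minus sign to a plus. Let $f$ agree with $s$ at stage $0$ and then follow the $t$-stage saddle trajectory from $\Xi e$. By (F1),
$$[f,f]=e^\top M_te-1,\qquad [f,d]=0\quad(d\in\mathcal V).$$

Let $\mathcal V_+:=\{d\in\mathcal V:w=0\}$, and let $\mathcal V_-$ be its orthogonal complement in $\mathcal V$. These spaces are also orthogonal for $[\cdot,\cdot]$. On $\mathcal V_-$ the input minimizes the cost given $w$, so the cost is at most $\kappa^2\sum|w_j|^2$ by (F3). For $d=d_++d_-$, put $d^\sharp:=d_+-d_-$. Then
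$$\|d^\sharp\|=\|d\|,\qquad [d,d^\sharp]\ge\frac{1-\kappa^2}{1+\kappa^2}\|d\|^2 .\tag{9}$$

*Step 2: A trial trajectory.* Take $q$ from Lemma 3 and let $g:=qs$. Then $g-f\in\mathcal V$. Lemma 2 gives
$$[g,g]=-c_e\|q\|_2^2=e^\top M_{ss}e-1+O(\delta),\tag{10}$$
$$\|y^g-y^s\|_2^2+\|w^g-w^s\|_2^2\lesssim\delta^\sigma .\tag{11}$$
Fix $d\in\mathcal V$ and define $\Lambda(x):=x^\top P_{ss}x^d_{t+1}$. Since $x^g_{t+1}=0$, equations (4) and (11) imply
$$|[g,d]|\lesssim\delta^{\sigma/2}\|d\|+|\Lambda(A_c^t\Xi e)|.\tag{12}$$

*Step 3: The terminal term.* Let $o(x)$ be the sequence $(y_j,w_j)_{j\ge0}$ along the steady-state saddle trajectory from $x$, and put $|x|_o:=\|o(x)\|_2$. We have
$$|\Lambda(x)|\le\varepsilon^{-1/2}|x|_o\|d\|,\qquad |\Lambda(A_c^tx)|\le|x|_o\|d\| .\tag{13}$$
The first bound follows from $x^\top P_{ss}x\le|x|_o^2$ and Assumption 3. The second follows from (4), which holds equally for the saddle trajectory that starts from $x$ at stage $1$.

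Let $\eta:=6\delta/n\le1/2$. Call an eigenvalue $a$ of $A_c$ *slow* if $|a|>1-\eta$, and *fast* otherwise. Counting multiplicities, set
$$b(\zeta):=\prod_{a\text{ slow}}\frac{1-\zeta/a}{1-\bar a\zeta}.$$
This function has real coefficients, $b(0)=1$, and $\|b\|_\infty\le(1-\eta)^{-n}\le4^{6\delta}$. We split
$$\Xi e=(I-b(A_c))\Xi e+b(A_c)\Xi e .$$

The matrix $A_c$ acts on $o(x)$ as the backward shift. Hence, by Lemma 2,
$$|(I-b(A_c))\Xi e|_o^2\le\int|1-b|^2\big(|y^s|^2+|w^s|^2\big)\lesssim\delta^\sigma .$$
By the second bound in (13), the first part contributes $\lesssim\delta^{\sigma/2}\|d\|$ to $\Lambda(A_c^t\Xi e)$.

For the second part, let $t':=\lfloor t/2\rfloor$ and $x':=b(A_c)A_c^{t'}\Xi e$. The trial trajectory for the horizon $t'$ vanishes after stage $t'$. Estimate (11) for that horizon therefore gives $|A_c^{t'}\Xi e|_o\lesssim\delta^{\sigma/2}$, and so $|x'|_o\lesssim\delta^{\sigma/2}$.

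The vector $x'$ lies in the invariant subspace of the fast eigenvalues. Thus
$$o(x')(\zeta)\prod_{a\text{ fast}}\frac{1-a\zeta}{\zeta-\bar a}$$
is analytic on $|\zeta|\ge1$, including infinity. Its quadratic mean on the circle of radius $r:=1+\eta/2$ is at most $|x'|_o$. On that circle,
$$\Big|\frac{\zeta-\bar a}{1-a\zeta}\Big|\le\frac{r-|a|}{1-r|a|}\le3 .$$
It follows that $\sum_jr^{2j}|o(x')_j|^2\le9^n|x'|_o^2$. Since $\eta t=6(n+\log(1/\varepsilon))$,
$$|A_c^{t-t'}x'|_o\le3^nr^{-t/2}|x'|_o\le3^n\exp(-\eta t/5)\,|x'|_o\le\sqrt\varepsilon\,|x'|_o .$$
By the first bound in (13), this part also contributes $\lesssim\delta^{\sigma/2}\|d\|$. Hence (12) becomes
$$|[g,d]|\lesssim\delta^{\sigma/2}\|d\|\qquad(d\in\mathcal V).$$

*Step 4: Conclusion.* Take $d=g-f$. Since $[d,d^\sharp]=[g,d^\sharp]$, inequality (9) gives $\|g-f\|\lesssim\delta^{\sigma/2}$. Together with (11), this proves the second claim.

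Moreover, $|[g,g]-[f,f]|=|[d,d]|\le\|d\|^2$. By (10), $|e^\top(M_t-M_{ss})e|\lesssim\delta^\sigma$ for every unit vector $e$. ∎

## Appendix C. Proof of Lemma 4

By (6), $T$ and $n$ are large. Hence $L\ge n/4$, $J$ is comparable to $T/n^2$, and $h\le4/\log\log T$.

(a) Write $(1-\zeta)/(1+\zeta)=\mathrm i\omega$. Then
$$\frac{1-\zeta\tanh(x/2)}{1+\zeta}=\frac{e^{-x}+\mathrm i\omega}{1+e^{-x}} .$$
By symmetry and continuity, it suffices to treat $\omega>0$. We obtain
$$|\arg\varphi|=\sum_{i<L}\int_{ih}^{(i+\gamma)h}\frac{dx}{2\cosh(x+\log\omega)}\le\frac{\pi\gamma}{2}\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi^2l}{h}.$$
The inequality follows from Poisson summation, since the Fourier transform of $1/(2\cosh x)$ is $\frac\pi2\operatorname{sech}\frac{\pi\xi}2$.

As $e^{-\pi^2/h}\le(\log T)^{-2}$, the last sum is less than $1+2/\log T$. Therefore $|\arg\varphi^2|<\pi\alpha/2=\arcsin\kappa$. It follows that
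$$|\psi|^2=1-2\kappa'\cos(\arg\varphi^2)+\kappa'^2<1-\kappa'^2=\kappa^2 .$$

(b) Write $\varphi(\zeta)=zG(z)$, where $z=1/\zeta$ and
$$G(z)=\frac{\prod_{i\ge1}(z-b_i)}{\prod_{i\ge0}(z-a_i)}=\sum_i\frac{c_i}{z-a_i}.$$
Interlacing gives $c_i>0$, so $\varphi_j=\sum_ic_ia_i^j\ge0$. Since $a_i\le\tanh(Lh/2)\le e^{-1/J}$, we have $\sum_{j\le J}\varphi_j\ge(1-e^{-1})\varphi(1)$. Finally,
$$\varphi(1)=e^{\gamma Lh}\prod_i\frac{1+e^{-(i+\gamma)h}}{1+e^{-ih}}\ge\frac{J^\gamma}2\ge\frac{J^{\alpha/2}}{2e}.$$
For the first inequality, replace $\gamma$ by $1$ inside the product, which then telescopes. The claim follows from $(1-e^{-1})/(2e)>1/9$.

(c) The function $G$ decreases between its poles, so
$$\frac1{G(z)}=z-\beta_1-\sum_{i\ge1}\frac{d_i}{z-b_i},\qquad d_i>0 .$$
Hence $\beta_j=\sum_id_ib_i^{j-2}$ for $j\ge2$. The inequality $G(0)<0$ gives $\beta_1>\sum_id_i/b_i\ge\beta_2$. Thus $(\beta_j)$ is nonnegative and nonincreasing, with sum $1-1/\varphi(1)<1$. Consequently
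$$p_j=\beta_j-\sum_{i\ge1}\beta_i\beta_{i+j}\ge0 .$$
Evaluating $|\varphi|^{-2}$ at $\zeta=1$ gives $2p(1)\le p_0$. By (a),
$$\kappa'p_0=\kappa'\int|\varphi|^{-2}\le\int\operatorname{Re}\varphi^{-2}=1 .\qquad∎$$

## Appendix D. Proof of Theorem 2

*Step 1: The terminal weight.* Since $A$ is stable, there is a constant $\Gamma$, independent of $\tau$, such that
$$\|x\|_2^2+\|u\|_2^2\le\Gamma(\|u\|_2^2+\|w\|_2^2)$$
from the zero state. Take $\tau$ so small that $\|\psi\|_\infty^2+2\Gamma\tau<\kappa^2$. Then
$$x_0^\top P^ox_0:=\sup_{w\in\ell^2}\sum_{j\ge0}\big(x_j^\top Qx_j-\kappa^2w_j^2\big),\qquad u\equiv0,$$
defines a finite positive semidefinite form. Set
$$x^\top Q_fx:=x^\top P^ox+\Omega|\chi|^2,$$
where $\Omega>0$ is chosen below.

From the zero state with $u\equiv0$, the chain stays at zero. The cost is then at most $\kappa^2\sum w_j^2$ on every horizon, so $\lambda^\star\le\kappa^2$ by (F3).

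Using $u\equiv0$ in (F1) gives $\mathcal R_1^t(0)\preceq P^o$. Therefore $Q_f\succeq P_{ss}$, and (F2) gives $M_t\ge M_{ss}$ for all $t$.

*Step 2: The steady state.* By (5), $u^s$ minimizes the cost against $w^s$ among square-summable inputs with $u_0=0$. Compare it with the input $[\psi w^s]_{\le0}-\psi w^s$, whose norm is at most $\|w^s\|_2$. By (7),
$$0\le M_{ss}\le\Phi(w^s)+2\Gamma\tau\|w^s\|_2^2\le1-(1-\kappa^2)\|w^s\|_2^2 .$$
Thus $\|w^s\|_2^2\le1/(1-\kappa^2)$, and Lemma 5 gives
$$M_{ss}\le\Phi(w^\circ)+\frac{2\Gamma\tau}{1-\kappa^2}.\tag{14}$$

*Step 3: The finite horizon.* Fix $t\in[T/2,T]$. In (F1), let the opponent play $w_1^\circ,\dots,w_t^\circ$. Use the rest of $w^\circ$ in the supremum defining $P^o$.

For an input $u$ supported on $\{1,\dots,t\}$, the decomposition $\psi w^\circ+u=v+(u-u^\circ)$ is orthogonal. Dropping the terms that contain $\tau$, and using $\kappa<1$, we obtain
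$$M_t\ge\Phi(w^\circ)+\min_u\big(\|u-u^\circ\|_2^2+\Omega|\chi_{t+1}|^2\big).\tag{15}$$

Define the polynomial $\mathcal K$ of degree $L-1$ by the Fejér kernel:
$$\mathcal K(t\sin^2\theta)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2 .$$
For $1\le j\le t$, we have $0\le\mathcal K(j)\le\min\{1,t/(L^2j)\}$. Also $\mathcal K(j)\ge4/\pi^2$ for $j\le t/L^2$, and in particular for $j\le J$.

Put $\ell_j:=\rho^{t-j}\mathcal K(j)$ for $1\le j\le t$, and $\ell_j:=0$ otherwise. Since $1/2\le\rho^{t-j}\le1$, these bounds and Lemma 5 give
$$\|\ell\|_2^2\le2t/L^2\le4J,\qquad \langle\ell,u^\circ\rangle\gtrsim J^{\alpha/2}.$$

The coordinates of $\chi_{t+1}$ are $\sum_j\rho^{t-j}\binom{t-j}{i}u_j$ for $0\le i<L$. These binomial coefficients span the polynomials in $j$ of degree less than $L$. Hence $\langle\ell,u\rangle=\xi_t^\top\chi_{t+1}$ for a vector $\xi_t$ that depends on neither $u$ nor $\tau$.

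Choose $\Omega$ so that $|\xi_t|^2\le\Omega J$ for all $t\in[T/2,T]$. By the Cauchy–Schwarz inequality,
$$\langle\ell,u^\circ\rangle^2=\big(\langle\ell,u^\circ-u\rangle+\xi_t^\top\chi_{t+1}\big)^2\le5J\big(\|u-u^\circ\|_2^2+\Omega|\chi_{t+1}|^2\big).$$
The minimum in (15) is therefore $\gtrsim J^{\alpha-1}\gtrsim(n^2/T)^\sigma$, uniformly in $\tau$. Combining this with (14) and taking $\tau$ small completes the proof. ∎
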